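# How Many Domains Does Agnostic Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With many clients, agnostic federated learning (AFL) is run on a few clusters of clients, called domains. We ask how many well-chosen domains are needed to solve the original client-level problem. For the cross-entropy loss, plain AFL can fail for every clustering. With $p$ clients of equal size and $q$ domains, its excess loss can approach $\log(p-q+1)$, although standard federated learning never loses more than $\log p$. With suitably fixed domain weights, the optimal excess loss is instead $\Theta((\log\mathfrak s)/q)$, where $\mathfrak s$ is the skewness of the target set. A simple regularization of AFL nearly attains this rate for the worst-client objective. For strongly convex losses, we determine the number of domains up to universal constants for every vector of sample sizes. For equal sizes, it is the square root of the optimal core-set size.

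## 1 Motivation

Agnostic federated learning (Mohri, Sivek, and Suresh, 2019) trains one model for the worst mixture of $p$ client distributions. In a large federation, it is not run at that resolution. Mohri et al. (Section 7.1) recommend pooling similar clients into *domains* and guarding only against mixtures of domains. The system of Ro et al. (2021) works with domains, at a communication overhead proportional to their number.

One domain gives standard federated learning, and $p$ domains give client-level AFL. What happens in between? If the partition may be chosen freely, how many domains make the resulting model $\epsilon$-optimal for the client-level objective? To our knowledge, this question has not been studied.

For the cross-entropy loss, plain AFL may gain almost nothing from clustering. On some instances, the best partition into $p/2$ domains improves on the guarantee of standard federated learning by less than one bit. Even with binary labels, a fixed accuracy can require more than $p/8$ domains (Theorem 3).

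The cause is the adversary's choice of weights. With well-chosen fixed weights, $O(\epsilon^{-1}\log\mathfrak s)$ domains suffice for any convex hypothesis set and any target set of skewness at most $\mathfrak s\ge4$, and this is optimal (Theorem 5). Thus the skewness, introduced by Mohri et al. to bound estimation error, also governs approximation error. A lower bound on the weights and a log-skewness penalty repair the minimax rule itself (Theorem 6).

For strongly convex losses, no repair is needed. With equal sample sizes, $\Theta(\min\{p,\sqrt{\kappa/\epsilon}\})$ domains are necessary and sufficient in the worst case, where $\kappa$ measures heterogeneity relative to curvature. Selecting representative clients requires order $\kappa/\epsilon$ of them. We give the answer for all sample sizes, with an algorithm that solves only domain-level problems (Theorems 8 and 9).

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat the two classes of losses, and Section 6 gives further consequences.

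## 2 Related work

Guarantees for domain-level training typically assume that the domains capture the population. Ro et al. (2021) assume that each client distribution is a mixture of the domain distributions. Sohoni et al. (2020) recover hidden subclasses by clustering before applying group-robust training. We assume no cluster structure. The link between minimax training and training on a fixed mixture is used by Sagawa et al. (2020) and Thudi and Maddison (2024), who take the groups as given.

The closest quantitative results concern *core-sets*. Bădoiu and Clarkson (2008) show that $\lceil1/\epsilon\rceil$ points are sufficient, and in general necessary, to determine a smallest enclosing ball within a factor $1+\epsilon$. Clarkson (2010) extends this order of growth to concave maximization with bounded curvature. A core-set is a partition into singletons and one domain of weight zero. We show that general partitions are quadratically better. For the cross-entropy loss, omitting even one client can give it infinite loss.

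Averaging constraints is a classical device in optimization (Zipkin, 1980). Song and Luedtke (2015) bound the size of exact scenario partitions by quantities that grow with the dimension. Park and Klabjan (2016) refine partitions until optimality, and Chassein and Goerigk (2016) obtain approximation factors that grow with the cluster size. Our bounds hold at any accuracy and do not depend on the dimension.

## 3 Learning scenario

### 3.1 Domains

Client $k\in[p]$ has sample size $m_k$, share $\bar m_k=m_k/\sum_jm_j$, and loss $L_k(h)$, which may be expected or empirical. The hypothesis set $\mathcal H$ is a compact convex subset of a finite-dimensional space. For $\lambda$ in the simplex $\Delta_p$, let

$$L(h,\lambda)=\sum_k\lambda_kL_k(h),\qquad g(\lambda)=\min_{h\in\mathcal H}L(h,\lambda),$$

and let $h_\lambda$ denote any minimizer. For a closed target set $\Lambda\subseteq\Delta_p$, the *excess agnostic loss* and the *skewness* are

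$$\mathcal E_\Lambda(h)=\max_{\lambda\in\Lambda}L(h,\lambda)-\min_{h'}\max_{\lambda\in\Lambda}L(h',\lambda),\qquad \mathfrak s(\Lambda)=\max_{\lambda\in\Lambda}\sum_k\frac{\lambda_k^2}{\bar m_k}.$$

For $\Lambda=\Delta_p$ we write $\mathcal E$ and $\mathfrak s$. Thus $\mathcal E(h)=\max_kL_k(h)-V$, where $V=\min_h\max_kL_k(h)$, and $\mathfrak s=\max_k1/\bar m_k$.

Let $\Pi$ be a partition of $[p]$ into domains. A domain $C$ pools the data of its clients, so its loss is $L_C=\sum_{k\in C}\bar m_kL_k/\bar m(C)$. Call $\lambda_k/\bar m_k$ the *density* of client $k$. The mixtures of domains form the set $\Lambda_\Pi$ of all $\lambda$ whose density is constant on each domain. *Plain AFL* returns any minimizer $h_\Pi$ of $\max_CL_C$.

We consider two settings.

- **(CE)** The loss is the cross-entropy on finite spaces $\mathcal X,\mathcal Y$. The set $\mathcal H$ is a compact convex set of maps $\mathcal X\to\Delta_{\mathcal Y}$, one of which has finite loss on all clients. We put $0\cdot\infty=0$.
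- **(SC)** For some norm, each $L_k$ is continuous and $\gamma$-strongly convex, and each difference $L_k-L_j$ is $G$-Lipschitz. We put $\kappa=G^2/\gamma$. Regularized logistic regression is an example.

In both settings, the minimax theorem gives

$$V_\Pi:=\min_h\max_{C\in\Pi}L_C(h)=\max_{\lambda\in\Lambda_\Pi}g(\lambda)\le V.\tag{1}$$

Under (CE), apply it to the hypotheses with finite losses. Mixing in a small amount of one such hypothesis shows that this restriction changes no infimum. For any maximizer $\lambda$ in (1), $h_\Pi$ minimizes $L(\cdot,\lambda)$, and each domain of positive weight has loss exactly $V_\Pi$.

Restricting the domain weights, or adding a convex penalty on them, still produces some $h_\lambda$ with $\lambda\in\Lambda_\Pi$. A lower bound for all such $h_\lambda$ therefore covers these variants.

### 3.2 Comparison with clustering by similarity

A useful partition must depend on the hypothesis set. In particular, no divergence between client distributions can find one in general.

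**Proposition 1.** *There are $p$ clients of equal size with the following property. For every partition $\Pi$ into $q$ domains, there is a hypothesis set satisfying (SC) with $\kappa=2$ such that $\mathcal E(h_\lambda)\ge(1-q/p)^2$ for all $\lambda\in\Lambda_\Pi$, while plain AFL is exact for some partition into two domains.*

**Proof.** Let client $k$ be the point mass at $e_k\in\mathbb R^p$, with loss $\|h-e_k\|_2^2$. By symmetry, assume that client 1 lies in a largest domain. Take $\mathcal H=\{(a,1,\dots,1):a\in[0,1]\}$. Then $L_1=(1-a)^2+p-1$ and $L_k=a^2+p-2$ for $k>1$, so $\mathcal E=(1-a)^2$. The minimizer $h_\lambda$ has $a=\lambda_1\le q/p$. Plain AFL on $\{1\},\{2,\dots,p\}$ gives $a=1$. ∎

### 3.3 Perturbing the weights

We will use two standard inequalities. The second is a form of the optimality condition for log-optimal portfolios (Bell and Cover, 1980).

**Lemma 2.** *Let $\lambda,\lambda'\in\Delta_p$. Under (SC), with $\mathrm{TV}=\frac12\|\lambda'-\lambda\|_1$,*
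$$g(\lambda')\ge L(h_\lambda,\lambda')-\tfrac\kappa2\mathrm{TV}^2.\tag{2}$$
*Under (CE), if $\lambda$ has full support,*
$$g(\lambda')\ge L(h_\lambda,\lambda')-\mathrm{KL}(\lambda'\|\lambda).\tag{3}$$

**Proof.** Under (SC), $L(\cdot,\lambda')-L(\cdot,\lambda)$ is $(G\cdot\mathrm{TV})$-Lipschitz. If $\|h-h_\lambda\|=d$, then $L(h,\lambda')\ge L(h_\lambda,\lambda')+\frac\gamma2d^2-G\,\mathrm{TV}\,d$. Minimizing over $d$ gives (2).

Under (CE), $e^{-L_k(h)}$ is a weighted geometric mean of coordinates of $h$, so it is continuous and concave. For any $h$, the function
$$s\mapsto\sum_k\lambda_k\log\big((1-s)e^{-L_k(h_\lambda)}+se^{-L_k(h)}\big)$$
is therefore maximized on $[0,1]$ at $s=0$. Differentiating gives $\sum_k\lambda_ke^{L_k(h_\lambda)-L_k(h)}\le1$. Jensen's inequality then gives
$$\sum_k\lambda'_k\big[L_k(h_\lambda)-L_k(h)+\log(\lambda_k/\lambda'_k)\big]\le0,$$
and minimizing over $h$ proves (3). ∎

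Taking $\lambda=\bar m$ and $\lambda'=e_k$ in (3) shows that standard federated learning has $\mathcal E(h_{\bar m})\le\log\mathfrak s$. For equal sizes, this is $\log p$.

## 4 Bounds for the cross-entropy loss

### 4.1 Plain AFL

**Theorem 3.** *There are instances of (CE), with equal sample sizes and $\mathcal H$ the set of all maps, with the following properties.*

*(a) For any $p\ge2$ and $\beta>0$, there is one in which every partition $\Pi$ has $\mathcal E(h_\Pi)\ge\log(p-|\Pi|+1)-\beta$.*

*(b) For any $p\ge200$, there is one with binary labels in which every partition with $|\Pi|\le p/8$ has $\mathcal E(h_\Pi)>1/25$.*

**Proof.** (a) Let $\mathcal X$ be a single point. For a large integer $n$, put $d_k=n(3p)^k\log2$ and $a_k=d_p-d_k$. Client $k$ is uniform on its own set of $e^{a_k}$ labels. Then $h_\lambda$ is the mixture distribution, and $L_k(h_\lambda)=a_k-\log\lambda_k$.

Let $\bar a_C$ be the mean of $a_k$ over $C$. The maximizer in (1) is $\lambda_k=e^{\bar a_C-V_\Pi}$ for $k\in C$, with $V_\Pi=\log\sum_C|C|e^{\bar a_C}$. Hence, for any domains $C,C'$ and any $k\in C$,
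$$L_k(h_\Pi)\ge\log|C'|+\bar a_{C'}+a_k-\bar a_C.\tag{4}$$
Also $V=\log\sum_ke^{a_k}\le a_1+\beta$ when $n$ is large.

Let $C_1$ be the domain of client 1. If all other domains are singletons, then $|C_1|=p-|\Pi|+1$. The claim follows from (4) with $C=C'=C_1$ and $k=1$.

Otherwise, take another domain with at least two clients. Of this domain and $C_1$, let $C$ be the one with the larger maximal index $i$, and let $C'$ be the other. In either case, $C$ contains some $k<i$. Both $a_k$ and $\bar a_{C'}$ are at least $d_p-d_{i-1}$, while $\bar a_C\le d_p-d_i/p=d_p-3d_{i-1}$. By (4), $L_k(h_\Pi)\ge d_p+d_{i-1}\ge a_1+\log p$.

(b) Let $\mathcal X=\{2,\dots,p\}$. Client $k\ge2$ always has input $k$ and label 1. Client 1 always has label 0 and has input $k$ with probability $c_k$. For $n=\lceil p/4\rceil$ *light* clients, the values $c_k$ are $100^{-1},\dots,100^{-n}$. The remaining $p-1-n\ge0.74p$ *ordinary* clients share the rest of the mass equally. Thus all $c_k\le0.01$.

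Let $z_k$ be the predicted probability of label 1 at input $k$. Since $z_k(1-z_k)\le1/4$,
$$L_1+\sum_{k\ge2}c_kL_k\ge2\log2.\tag{5}$$
So $V=\log2$, attained at $z\equiv1/2$.

Suppose that all losses of $h_\Pi$ are at most $\log2+1/25<0.734$. By (5), both $L_1$ and $\sum_kc_kL_k$ exceed $0.653$. Light clients contribute less than $0.008$ to this sum. The ordinary clients therefore have mean loss above $0.645$, and the mean over all clients exceeds $0.47$.

Let $\lambda$ maximize (1). We have $\lambda_1>0$, since otherwise $V_\Pi=g(\lambda)=0$. Hence $z_k=\lambda_k/(\lambda_k+\lambda_1c_k)$. Finiteness of the losses forces every $\lambda_k>0$, and
$$e^{L_k}-1=\lambda_1c_k/\lambda_k\qquad(k\ge2).\tag{6}$$
Every domain thus has loss $V_\Pi$, which is also the mean loss of all clients.

By (6), any other client in the domain of client 1 has loss at most $0.01$. If there were one, that domain would have loss at most $0.372<0.47$. So client 1 is alone, and $V_\Pi=L_1>0.653$.

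In each domain, set aside the light client with the largest $c_k$. By (6), every other light client has loss at most $(e^{0.734}-1)/100<0.011$. If $|\Pi|\le p/8$, there are at least $p/8$ such clients. Then $V_\Pi\le\frac78(0.734)+\frac18(0.011)<0.645$, a contradiction. ∎

### 4.2 Fixed weights

We now choose the weights together with the partition. Rounding the optimal mixture is not enough for our purpose, since (3) gives weak control over clients of small weight. We instead find weights that are consistent with their own rounding. The proof uses anti-blocking duality (Fulkerson, 1971), in the spirit of the entropy splitting of Csiszár et al. (1990).

**Lemma 4.** *Assume (CE). Let $h^\circ\in\mathcal H$ have finite losses, and let $r:(0,\infty)\to(0,\infty)$ be nondecreasing with finitely many values. There is $\xi\in(0,\infty)^p$ with $\sum_k\bar m_k\xi_k\le1$ such that, for $S=\sum_k\bar m_kr(\xi_k)$ and $\lambda_k=\bar m_kr(\xi_k)/S$,*
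$$L_k(h_\lambda)=L_k(h^\circ)+\log S+\log\frac{\xi_k}{r(\xi_k)}\qquad\text{for all }k.$$

**Proof.** Write $\langle\xi,z\rangle=\sum_k\bar m_k\xi_kz_k$ and define
$$Z=\{z\ge0:\ \exists h\in\mathcal H\ \forall k,\ z_k\le e^{L_k(h^\circ)-L_k(h)}\},$$
$$Z^*=\{\xi\ge0:\ \langle\xi,z\rangle\le1\ \ \forall z\in Z\}.$$
The set $Z$ is compact, convex and downward closed, and it contains $\mathbf 1$. Hence $Z^*$ is compact and convex, contains a positive vector, and lies in $\{\xi:\sum_k\bar m_k\xi_k\le1\}$. Moreover $Z^{**}=Z$. Indeed, a vector separating a nonnegative point from $Z$ still separates it after its negative coordinates are set to zero.

Let $\phi(u)=\int_1^ur(v)\,dv/v$, and let $\xi$ maximize $\sum_k\bar m_k\phi(\xi_k)$ over $Z^*$. Its coordinates are positive because $\phi(0^+)=-\infty$. Monotonicity of $r$ gives
$$\phi(u')\ge\phi(u)+r(u)\log(u'/u).$$
So $\xi$ also maximizes $\xi'\mapsto\sum_k\lambda_k\log\xi'_k$ over $Z^*$. The first-order condition says that $z_k=r(\xi_k)/(S\xi_k)$ satisfies $\langle\xi',z\rangle\le1$ for all $\xi'\in Z^*$. Thus $z\in Z$.

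Put $z'_k=e^{L_k(h^\circ)-L_k(h_\lambda)}$. By the optimality of $h_\lambda$ and Jensen's inequality,
$$0\le\sum_k\lambda_k\log\frac{z'_k}{z_k}\le\log\sum_k\lambda_k\frac{z'_k}{z_k}=\log\langle\xi,z'\rangle\le0.$$
Equality throughout forces $z'=z$. ∎

**Theorem 5.** *(a) Under (CE), for every target set $\Lambda$ and every $q\ge1$, there are a partition $\Pi$ with at most $q$ domains and $\lambda\in\Lambda_\Pi$ such that*
$$\mathcal E_\Lambda(h_\lambda)\le\frac{4\big(1+\log(1+\mathfrak s(\Lambda))\big)}q.$$

*(b) For every $B>2$ and $q\ge1$, there is an instance of (CE) with $\mathfrak s(\Lambda)\le B$ such that, for every partition $\Pi$ with at most $q$ domains and every $\lambda\in\Lambda_\Pi$,*
$$\mathcal E_\Lambda(h_\lambda)\ge\frac{\log(B/2)}{4q}.$$

**Proof.** (a) Put $B=\mathfrak s(\Lambda)$, $n=\lceil q/2\rceil$ and $y=(1+B)^{1/n}$. Define $r$ by rounding $u\le B$ up to the set $\{y^j-1:j\in[n]\}$ and rounding $u>B$ down to the set $\{B(n/j)^2:j\in[n]\}$. This function is nondecreasing and takes $2n-1\le q$ values. It satisfies
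$$1+r(u)\le y(1+u),\qquad\log\frac u{r(u)}\le\frac2n\sqrt{\frac uB}.\tag{7}$$
Only the second inequality for $u>B$ needs comment. With $w=n\sqrt{B/u}$, we have $u/r(u)=(\lceil w\rceil/w)^2\le e^{2/w}$.

Since $2y-1<y^2$, we can choose $h^\circ$ with finite losses and $\mathcal E_\Lambda(h^\circ)\le2\log y-\log(2y-1)$. Apply Lemma 4, and group the clients by the value of $r(\xi_k)$. By (7), $S\le2y-1$. For $\lambda'\in\Lambda$, the Cauchy–Schwarz inequality gives
$$\sum_k\lambda'_k\sqrt{\xi_k}\le\Big(\sum_k\frac{\lambda_k'^2}{\bar m_k}\Big)^{1/2}\Big(\sum_k\bar m_k\xi_k\Big)^{1/2}\le\sqrt B.$$
Hence $L(h_\lambda,\lambda')\le L(h^\circ,\lambda')+\log(2y-1)+2/n$. It follows that $\mathcal E_\Lambda(h_\lambda)\le\frac2n(1+\log(1+B))$.

(b) Let $p=2q$, let $\mathcal X$ be a single point, and let $\mathcal H=\Delta_p$. Client $k$ always has label $k$. Choose integer sample sizes in geometric progression, with a rational ratio $e^\eta$ between $(B/2)^{1/p}$ and $(B/2)^{1/(p-1)}$. Then every $\bar m_k\ge1/(qB)$.

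Let $\Lambda$ consist of all mixtures of skewness at most $B$. It contains the uniform distribution on any $q$ clients. The optimal agnostic loss is at most $\log p$.

Here $h_\lambda=\lambda$. We may assume that $u_k=L_k(h_\lambda)-\log p=-\log(p\lambda_k)$ is finite for all $k$. Jensen's inequality gives $\sum_ku_k\ge0$. Within a domain, the values $u_k$ are at least $\eta$ apart. So $\sum_{k\in C}|u_k-\mu|\ge(|C|-1)\eta$, where $\mu$ is a median of $u$. The mean of the $q$ largest values of $u$ equals
$$\frac1p\sum_ku_k+\frac1p\sum_k|u_k-\mu|\ \ge\ \frac{(p-q)\eta}p\ \ge\ \frac{\log(B/2)}{4q}.\qquad∎$$

On the instances of Theorem 3, fixed weights thus reach any constant accuracy with $O(\log p)$ domains, whereas plain AFL needs $\Omega(p)$.

### 4.3 Regularization

The weights need not be supplied with the partition. Consider the rule
$$\min_{h\in\mathcal H}\ \theta L(h,\bar m)+(1-\theta)\max_{C\in\Pi}\Big\{L_C(h)-\tau\log\frac1{\bar m(C)}\Big\}.\tag{8}$$
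The first term keeps all densities at least $\theta$, a smoothing also used by Xie et al. (2023). The quantity $1/\bar m(C)$ is the skewness of domain $C$, so the penalty is a logarithmic version of the regularizer of Mohri et al. Its role here resembles that of the code length in entropy-constrained quantization (Chou et al., 1989).

**Theorem 6.** *Assume (CE). For $\epsilon\in(0,1]$, put $\theta=\epsilon/4$ and $\tau=\epsilon^2/(100\log(e\mathfrak s))$. There is a partition with at most*
$$2+\frac{10}\epsilon\sqrt{\log(e\mathfrak s)}\,\log\frac{4\mathfrak s}\epsilon$$
*domains for which every solution $h$ of (8) satisfies $\mathcal E(h)\le\epsilon$.*

**Proof.** Put $b=\epsilon^2/100$. Given $\Pi$, let $\pi_k=\tau\log(1/\bar m(C))\in[0,b]$ for $k\in C$. Choose $(\Pi,\lambda)$ to maximize
$$\Psi(\Pi,\lambda)=g(\lambda)-\lambda\cdot\pi$$
over all partitions and all $\lambda=\theta\bar m+(1-\theta)\alpha$ with $\alpha\in\Lambda_\Pi$.

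For fixed $\Pi$, this is the dual of (8), up to an additive constant. So any solution $h$ minimizes $L(\cdot,\lambda)$, and every domain with $\alpha(C)>0$ attains the maximum in (8). Call this maximum $\nu$. By (3),
$$\nu=L(h,\alpha)-\alpha\cdot\pi\le g(\alpha)+\mathrm{KL}(\alpha\|\lambda)\le V+\log\frac1{1-\theta}\le V+\frac\epsilon2.\tag{9}$$
Below, $H$ is the binary entropy and primes refer to a modified pair.

*There are few domains.* Suppose that $C$ and $C'$ have density ratio $e^\eta$ with $|\eta|\le\sqrt\tau$, and that their densities both equal $\theta$ or both exceed it. Assume $u=\bar m(C)/\bar m(C\cup C')\le1/2$. Merge them, and let $\lambda'$ spread their total weight $W$ in proportion to $\bar m$. The new pair is feasible.

Either $\lambda'=\lambda$ or both domains attain $\nu$. In both cases, $L(h,\lambda')-\lambda'\cdot\pi=\Psi(\Pi,\lambda)$. The merge lowers the penalty by $\lambda'\cdot(\pi-\pi')=\tau WH(u)>\tau Wu$, whereas
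$$\mathrm{KL}(\lambda'\|\lambda)=W\big[\log(1-u+ue^\eta)-u\eta\big]\le Wu(e^\eta-1-\eta)\le\tau Wu.$$
By (3), $\Psi$ strictly increases, a contradiction. So at most one domain has density $\theta$. The other log-densities lie in $(\log\theta,\log\mathfrak s]$ and are more than $\sqrt\tau$ apart. This gives the stated count.

*Every client has small loss.* Make client $k\in C$ a domain of its own. Then $\pi'\ge\pi$. With $u=\bar m_k/\bar m(C)\ge1/\mathfrak s$,
$$\lambda\cdot(\pi'-\pi)=\tau\lambda(C)H(u)\le\tau\lambda_k\log(e/u)\le b\lambda_k.$$
Put $t=\sqrt b\,\lambda_k$ and $\lambda'=\lambda+t(e_k-\alpha)$. This is feasible because $t\le1-\theta$. Since $\lambda\ge(1-\theta)\alpha$,
$$\mathrm{KL}(\lambda'\|\lambda)\le\chi^2(\lambda'\|\lambda)\le t^2\Big(\frac1{\lambda_k}+\frac1{1-\theta}\Big)\le3b\lambda_k.$$
Also $\lambda'\cdot\pi'\le\lambda\cdot\pi+b\lambda_k+t(b-\alpha\cdot\pi)$. By (3) and the maximality of $\Psi(\Pi,\lambda)$,
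$$0\ge t\big(L_k(h)-\nu-b\big)-4b\lambda_k.$$
Thus $L_k(h)\le\nu+5\sqrt b=\nu+\epsilon/2$, and (9) gives the result. ∎

## 5 Algorithm for strongly convex losses

Assume (SC), and put $K=\kappa/\epsilon\ge1$. Say that client $k$ has *scale* $j$ if $2^j\le m_k<2^{j+1}$, and let $n_j$ count the clients of scale $j$. Define
$$N(t)=\sum_j\min\{n_j,t\},\qquad Q=\inf_{t\in\{0,1,2,\dots\}}\Big\{N(t)+\frac K{t+1}\Big\}.$$
Note that $1\le Q\le\min\{p,K\}$. We will show that the worst-case number of domains lies between $Q/4096$ and $8Q$.

For equal sizes, $Q=\Theta(\min\{p,\sqrt K\})$. If the sizes occupy $D$ scales, then $Q\le2\sqrt{DK}$. For $m_k=2^k$, we get $Q=\min\{p,K\}$, so pooling is then no better than selecting clients.

### 5.1 Rounding

The square root has a simple source. A partition of an integer $n$ has at most $\sqrt{2n}$ distinct parts, and clients of equal density can share a domain. We exploit this through dependent rounding (Ageev and Sviridenko, 2004; Gandhi et al., 2006).

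**Lemma 7.** *Given $\lambda\in\Delta_p$ and $\delta>0$, one can draw a partition $\Pi$, without evaluating any loss, such that $\mathbb E V_\Pi\ge g(\lambda)-\kappa\delta/2$ and, for every integer $t\ge0$,*
$$|\Pi|\le N(t)+\frac2{\delta(t+1)^2}+2.$$

**Proof.** For a client of scale $j$, put $c_k=m_k/2^j\in[1,2)$. Give it the grid $\{\delta c_kT_i:i\ge0\}$, where $T_i=i(i+1)/2$. Let $a_k\le\lambda_k\le b_k$ be consecutive grid points.

For $y\in[T_{i-1},T_i]$, we have $(T_i-y)(y-T_{i-1})\le y$. This is immediate for $i=1$ and follows from $i^2/4\le T_{i-1}$ for $i\ge2$. Hence $(b_k-\lambda_k)(\lambda_k-a_k)\le2\delta\lambda_k$.

While two coordinates $k,k'$ lie strictly inside their intervals, add $\zeta(e_k-e_{k'})$ to the current vector. Here $\zeta$ has mean zero and takes the two extreme values that keep both coordinates in their intervals. The vector stays in $\Delta_p$. The process ends at some $\lambda'$ with at most one coordinate off its grid.

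By (2), each step lowers the expectation of $g$ by at most $\frac\kappa2\mathbb E\zeta^2$. Martingale increments are orthogonal, so
$$\sum_{\text{steps}}\mathbb E\zeta^2=\tfrac12\mathbb E\|\lambda'-\lambda\|_2^2\le\tfrac12\sum_k(b_k-\lambda_k)(\lambda_k-a_k)\le\delta.$$
Let $\Pi$ group the clients by $\lambda'_k/m_k$. Then $V_\Pi\ge g(\lambda')$, which proves the first claim.

On the grid, $\lambda'_k/m_k=\delta T_i2^{-j}$. The indices $1\le i\le t$ therefore account for at most $N(t)$ domains. Each client with $i>t$ has weight at least $\delta(t+1)^2/2$. The index $i=0$ and the off-grid client add at most two domains. ∎

### 5.2 Algorithm and analysis

The algorithm alternates rounding with the greedy step of core-set constructions (Clarkson, 2010).

> **Algorithm Split-Round.** Fix an integer $t\ge0$. Put $\delta=1/(K(t+1))$, $J=\lceil2K/(t+1)\rceil$ and $\Pi=\{[p]\}$. Repeat:
>
> 1. Solve (1), obtaining $h_\Pi$, $V_\Pi$ and a maximizer $\lambda$.
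> 2. If $\max_kL_k(h_\Pi)\le V_\Pi+\epsilon$, return $\Pi$.
> 3. If $J$ splits have occurred since the last rounding or the start, *round*: replace $\Pi$ by the partition of Lemma 7.
> 4. Otherwise, *split*: make a client of largest loss a domain of its own.

**Theorem 8.** *Under (SC), Split-Round returns a partition with $\mathcal E(h_\Pi)\le\epsilon$ after at most $16K+1$ iterations in expectation. It never holds more than $N(t)+4K/(t+1)+3$ domains. For a suitable $t$, this is at most $8Q$.*

**Proof.** Accuracy follows from the stopping rule and $V_\Pi\le V$. The number of domains is at most the bound of Lemma 7 plus $J$. Choosing $t$ within $1/4$ of the infimum defining $Q$ gives at most $4Q+4\le8Q$ domains.

To count iterations, let $\Delta=V-V_\Pi\ge0$ and use the potential
$$\varphi(\Delta)=\int_0^\Delta\frac{2\kappa\,du}{\max\{u,\epsilon\}^2}.$$
It is increasing and concave, and it is bounded by $4K$.

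At a split, the chosen client has $L_k(h_\Pi)-V_\Pi\ge M:=\max\{\Delta,\epsilon\}$. For $s\in[0,1]$, the mixture $(1-s)\lambda+se_k$ is available in the new partition. By (2), $\Delta$ decreases by at least $sM-\kappa s^2/2$.

- If $\Delta\le\kappa$, take $s=M/\kappa$. The decrease is at least $M^2/(2\kappa)$, and $\varphi'\ge2\kappa/M^2$ on $[0,\Delta]$.
- If $\Delta>\kappa$, take $s=1$. The new gap is at most $\kappa/2$, and $\varphi'\ge2/\kappa$ on $[\kappa/2,\kappa]$.

In both cases, $\varphi$ decreases by at least 1.

At a rounding, Lemma 7 and Jensen's inequality bound the expected increase of $\varphi$ by $(2\kappa/\epsilon^2)(\kappa\delta/2)=K/(t+1)\le J/2$.

Let $X_n$ be the number of splits in the first $n$ iterations. These iterations contain at most $X_n/J$ roundings, so
$$0\le4K-\mathbb EX_n+\tfrac12\mathbb EX_n.$$
Letting $n\to\infty$ shows that there are at most $8K$ splits and at most $8K$ roundings in expectation. ∎

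### 5.3 Lower bound

The number of domains cannot be improved, even with freely chosen weights.

**Theorem 9.** *For all sample sizes and all $\kappa\ge\epsilon>0$, there is an instance of (SC) in which $\lambda\in\Lambda_\Pi$ and $\mathcal E(h_\lambda)\le\epsilon$ imply $|\Pi|\ge Q/4096$.*

**Proof.** We may assume $Q>4096$. Let $t$ be the least integer with $N(t)\ge Q/2$. It exists because $Q\le p$, and $t\ge1$. From $Q\le N(t-1)+K/t$, we get $K/t>Q/2$. Put $s=\lfloor Q/1024\rfloor\ge4$, so that $512st<K$.

Choose a set $A$ of $s$ clients, with at most $t$ from each scale. Number those of scale $j$ by $i=0,1,\dots$, and give them the values $\rho_k=2^{-j-i/t}$. These are distinct powers of $2^{1/t}$. Let $v$ be the distribution on $A$ proportional to $m_k\rho_k$. Since $m_k\rho_k\in(1/2,2)$, every $v_k>1/(4s)$.

Let $\mathcal H$ be the simplex on $A$, and for $k\in A$ put
$$L_k(h)=\tfrac\kappa4\big(\|h-e_k\|_2^2+2v_k\big).$$
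This is a scaled squared loss for data with mean $e_k$ and total variance $2v_k$. Fix $k_0\in A$, and give every client outside $A$ the loss $L_{k_0}$. Then (SC) holds with $\gamma=\kappa/2$ and $G=\kappa/\sqrt2$. For $k\in A\setminus\{k_0\}$, the $k$th coordinate of $h_\lambda$ is $\lambda_k$.

All clients have the same loss at $v$. Put $d=h_\lambda-v$ and $\beta=\max_k(-d_k)$. Since $\sum_kd_k=0$, we have $\|d\|_1\le2s\beta$. Expanding the square gives
$$\mathcal E(h_\lambda)\ge\frac\kappa2\sum_{k\in A}v_k(d_k+\beta)\ge\frac{\kappa\beta}8\ge\frac{\kappa\|d\|_1}{16s}.\tag{10}$$

Suppose $|\Pi|\le s/2-1$. Then $A\setminus\{k_0\}$ contains at least $(s-1-|\Pi|)/2\ge s/4$ disjoint pairs of clients that share a domain. For such a pair, the ratios $y=\lambda_k/v_k$ and $y'=\lambda_{k'}/v_{k'}$ can be ordered so that $y'\le2^{-1/t}y$. Whether $y\ge1$ or $y<1$, this implies
$$|y-1|+|y'-1|\ge1-2^{-1/t}\ge\frac1{2t}.$$
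Each pair contributes at least $1/(8st)$ to $\|d\|_1$, so $\|d\|_1\ge1/(32t)$. By (10), $\mathcal E(h_\lambda)\ge\kappa/(512st)>\epsilon$.

Accuracy $\epsilon$ therefore requires $|\Pi|\ge(s-1)/2\ge(s+1)/4>Q/4096$. ∎

## 6 Extensions

### 6.1 Arbitrary target sets

Under (SC), fix any $h^\circ\in\mathcal H$ and apply Theorem 8 to the losses $L_k-L_k(h^\circ)$. Their minimax value is at most zero, and the shift does not change any $h_\lambda$. So at most $8Q$ weighted domains give $L_k(h_\lambda)\le L_k(h^\circ)+\epsilon$ for all $k$ simultaneously. Taking $h^\circ$ optimal for $\Lambda$ extends the upper bound to every target set.

### 6.2 Convex losses and margins

Suppose that the sizes are equal and the losses are only convex and $G$-Lipschitz. Let $\Omega:\mathcal H\to[0,R^2]$ be continuous and 1-strongly convex, and let $\epsilon\le GR$. Adding $\epsilon\Omega/R^2$ to each loss gives $K=4G^2R^2/\epsilon^2$. Regularized AFL on $O(GR/\epsilon)$ domains then has excess loss at most $2\epsilon$.

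For a second example, let $v_k=y_kx_k$ be signed examples in the Euclidean unit ball, separable with margin $\rho$. Take $L_k(h)=\frac12\|h\|_2^2-h\cdot v_k$ on that ball, with equal sizes and $\epsilon=\rho^2/2$. Then $h_\Pi$ is the point of least norm in the convex hull of the domain centroids, so $\|h_\Pi\|_2\ge\rho$ and $V_\Pi=-\frac12\|h_\Pi\|_2^2$. The stopping rule gives $h_\Pi\cdot v_k\ge\frac12\|h_\Pi\|_2^2$ for every $k$.

Thus the examples can be split into $O(1/\rho)$ groups such that the maximum-margin separator of the centroids has margin at least $\rho/2$ on every example. Orthonormal examples show that a subset with this property may need $1/\rho^2$ points.

### 6.3 Finite samples

If empirical and expected client losses differ by at most $\beta$ uniformly over $\mathcal H$, each upper bound obtained from the data holds for expected losses with an extra $2\beta$. Our partitions depend on the losses and may contain small domains, so we claim no improvement in sample complexity.

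## 7 Conclusion

We determined how many domains can stand in for a federation of clients. For strongly convex losses, the answer is $\Theta(Q)$, and plain AFL attains it. For the cross-entropy loss, it is logarithmic in the skewness, but plain AFL can need linearly many.

Two points remain open for the cross-entropy loss. The bound of Theorem 6 has an extra factor $\sqrt{\log\mathfrak s}$ and a logarithm in $1/\epsilon$ compared with fixed weights. Theorems 5(a) and 6 also establish only the existence of the partitions, and we do not have an efficient way to find them.
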